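# How Much Does Adversarial Robustness Regularize? Sharp Laws in the Singular Values of the First Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training has been observed to narrow the generalization gap of neural networks and to flatten the singular values of their weight matrices. We determine how much statistical capacity robustness and singular values remove together. Consider a network of any depth whose first layer has $k$ neurons and normalized singular values in $[\alpha,\beta]$, and whose second weight matrix has rank $r$. Suppose only that its predicted labels are robust at radius $\epsilon$ on the training set. With ReLU activations, the $kd$ weights of the first layer then cost $\tilde O(kr/(\alpha\epsilon)^2)$ samples, whatever the input dimension $d$. With arbitrary continuous activations and constant $\alpha$, they cost $\tilde O(\min\{k^{3/2}r^{1/2}/\epsilon^2,\ kr\beta^2/\epsilon^4\})$. No output margin, Lipschitz constant or distributional assumption beyond bounded inputs is used. The bounds also control the adversarial test error at a radius reduced by the condition number. We prove lower bounds for all learning algorithms that match up to logarithms, for ReLU in the range $\alpha\ge(r/k)^{1/4}$.

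## 1 Introduction

Small input perturbations can change the prediction of a neural network (NN) (Szegedy et al., 2014). Adversarial training (Madry et al., 2018) responds by asking for *adversarial robustness* (AR): the prediction should be correct on a whole ball around each training example. This requirement excludes hypotheses, so it should act as a regularizer.

Wen, Li and Jia (2020) studied that effect. In their experiments, a larger radius narrowed the gap between training and test loss, and it reduced the spread of the singular values in most layers. Their generalization bound contains a covering number that is exponential in the dimension of the data, and they use it only to select quantities for measurement. Two questions remain. How much capacity does AR remove? Do singular values really govern the amount?

Margin theory does not answer these questions. It needs a large *output* margin relative to the weights, whereas AR gives a large *input* margin. The first does not follow from the second. For example, the score $\gamma-\mathrm{ReLU}(x-1)$ is positive on the unit ball around $0$, however small its value $\gamma>0$ at $0$ is.

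**Key results.** Let the first layer have $k$ neurons, rows of norm at most one, and singular values in $[\alpha,\beta]$. Let the second weight matrix have rank $r$. The layers above it are arbitrary. Up to logarithms, the worst-case number of samples that the first layer costs under AR is as follows.

| Activation | Cost of the first layer | Range of the matching lower bound |
|---|---|---|
| nondecreasing and convex | $\dfrac{kr}{\alpha^2\epsilon^2}$ | ReLU, $(r/k)^{1/4}\le\alpha\le\frac12$ |
| continuous, with $\alpha=\frac12$ | $\min\Big\{\dfrac{k^{3/2}r^{1/2}}{\epsilon^2},\dfrac{kr\beta^2}{\epsilon^4}\Big\}$ | clipped ReLU, all $\beta\ge2$ |

The lower bounds hold in high dimension for $\epsilon\le c/\log^3(2k)$. The rest of the network is charged its description length, which need not depend on $d$.

**Implications.** Singular values do govern the regularization, and the activation decides which end of the spectrum matters. For ReLU it is the smallest singular value. For saturating activations the largest matters too: flattening the spectrum of a one-hidden-layer network lowers the cost from $k^{3/2}/\epsilon^2$ to $k/\epsilon^4$ once $k\gg\epsilon^{-4}$. Even then, an input margin is worth less than a normalized output margin of the same size, which would give $k/\epsilon^2$.

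### 1.1 A change of weights can be imitated by an attack

*Two weight matrices need not be close to be interchangeable.* The direct way to use AR is to approximate the vector of $k$ pre-activations within $\alpha\epsilon$. This costs about $k^2/(\alpha\epsilon)^2$ bits. We show that a much shorter sketch suffices. Two matrices with the same sketch may have very different pre-activations. Nevertheless, whatever one of them sends to the second layer, the other sends *exactly* on some admissible perturbation of the same example. Every error of one is therefore an adversarial error of the other.

*The adversary's problem is nearly convex.* When the smallest singular value is positive, the adversary can move the neurons separately, subject to one budget. The second layer sees only $r$ sums of their outputs. By the Shapley–Folkman lemma, imitation then reduces to a family of scalar inequalities. Each of them can be checked on a smooth additive function, whose value is estimated by describing a few neurons precisely and the others coarsely.

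*Robust networks can consist of fragile neurons.* Suppose that $k$ nearly orthogonal saturating neurons each lie at distance $t$ from their threshold. An adversary can switch only about $\epsilon^2/t^2$ of them. A vote with margin $\sqrt k$ thus survives when $t\approx\epsilon k^{-1/4}$. At this precision each neuron stores $\sqrt k/\epsilon^2$ bits, which is the source of the exponent $3/2$.

### 1.2 Outline and contributions

**Outline.** Section 2 fixes the model. Section 3 states the generalization bound and the imitation lemma behind it. Section 4 states the lower bounds. Related works are discussed in Appendix A, and the proofs are in Appendices B and C.

**Contributions.**

- We bound the standard and adversarial test errors by the adversarial training error, for multi-class NNs of any depth. The bound has no dependence on the input dimension or on norms above the first layer.
- We show that a short sketch determines a layer up to an adversarial perturbation of its input.
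- We show that the resulting rates, including their dependence on the extreme singular values, cannot be improved by any learning algorithm in the ranges given above.

## 2 Preliminaries

Inputs lie in the Euclidean unit ball of $\mathbb R^d$, and labels lie in a finite set $\mathcal Y$. Perturbed inputs may leave the ball. Vector norms are Euclidean and matrix norms are spectral unless indicated. The letters $C,c$ denote positive absolute constants that may change between occurrences. We make the usual measurability assumptions.

**Definition 1 (Frame).** A *frame* of shape $(k,r)$, with $r\le k$, consists of continuous functions $g_1,\dots,g_k:\mathbb R\to\mathbb R$, vectors $A_1,\dots,A_k\in\mathbb R^r$, and a map $G:\mathbb R^r\to\mathcal Y$. Together with $W\in\mathbb R^{k\times d}$, it defines the network

$$T_W(x)=G(\Phi(Wx)),\qquad \Phi(z)=\sum_{l=1}^k g_l(z_l)A_l .$$

The frame is *convex* if every $g_l$ is nondecreasing and convex.

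The frame is everything except the first weight matrix. The function $g_l$ contains the activation, scale and bias of neuron $l$. The $A_l$ are the columns of the second weight matrix, written in a basis of its range, and $G$ contains all later computation. ReLU, leaky ReLU and softplus give convex frames. A binary classifier with one hidden layer has $r=1$.

**Definition 2 (Adversarial risk).** For a distribution $\mu$ of $(x,y)$, let

$$R_\epsilon(T)=\mu\{(x,y):\ T(x')\ne y\text{ for some }x'\text{ with }\|x'-x\|\le\epsilon\}.$$

We write $\hat R_\epsilon(T)$ for the same quantity on $m$ independent training examples. The standard test error is $R_0(T)$.

**Definition 3 (Robust shattering).** A class of binary classifiers *$\epsilon$-shatters* $x_1,\dots,x_V$ if, for each labeling of these points, some member predicts the label of $x_i$ on the entire $\epsilon$-ball around $x_i$, for every $i$.

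Suppose $V\ge2$ points are $\epsilon$-shattered. The classical lower bound (Ehrenfeucht et al., 1989) uses distributions supported on a shattered set. It therefore shows that every learner has expected standard error at least $c\min\{1,V/m\}$ on some distribution for which a member of the class has $R_\epsilon=0$.

## 3 Generalization from robustness and singular values

We use one assumption on the first layer.

**Assumption 3.1 (Spectrum).** The rows of $W$ have norm at most one, and $\alpha^2I\preceq WW^\top\preceq\beta^2I$, where $0<\alpha\le1\le\beta$. We denote the set of such matrices by $\mathcal W(\alpha,\beta)$.

The row bound is a normalization, since scales belong to the frame. The upper bound always holds with $\beta=\sqrt k$. The lower bound requires $k\le d$.

**Theorem 3.1.** *Fix a family of at most $2^B$ frames of shape $(k,r)$. Let $0<\epsilon\le1$ and $\rho=\alpha\epsilon$, and put*

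$$D=\min\Big\{\frac{k^{3/2}r^{1/2}}{\rho^2},\ \frac{kr\beta^2}{\rho^4}\Big\}.\tag{1}$$

*If the frames are convex, one may instead put*

$$D=\frac{kr}{\rho^2}.\tag{2}$$

*For every distribution $\mu$ and every $\eta\in(0,1)$, the following holds with probability at least $1-\eta$. For all frames in the family and all $W\in\mathcal W(\alpha,\beta)$,*

$$R_0(T_W)\ \le\ R_{\epsilon'}(T_W)\ \le\ \hat R_\epsilon(T_W)+2\sqrt{\hat R_\epsilon(T_W)\,\Delta}+3\Delta,$$

*where*

$$\epsilon'=\frac{\alpha\epsilon}{100\beta},\qquad \Delta=\frac{CD\log^4(4mk/\rho)+B+\log(2/\eta)}{m}.$$

The proof is in Appendix B. The bound is uniform, so it applies to the output of any training procedure. If the parameters outside $W$ are stored in floating point, $B$ is their total number of bits, and their magnitudes do not otherwise enter. The entries of $W$ are arbitrary real numbers.

The spectrum has two roles. The product $\alpha\epsilon$ sets the capacity. The condition number $\beta/\alpha$ sets how much of the training radius is guaranteed on test data, so a flat spectrum keeps a constant fraction of it.

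The theorem rests on the following lemma, which involves neither labels nor $G$.

**Lemma 3.1 (Imitation).** *Fix a frame and points $x_1,\dots,x_n$ in the unit ball, and let $D$ be as in Theorem 3.1. The set $\mathcal W(\alpha,\beta)$ can be partitioned into at most $\exp(CD\log^4(4nk/\rho))$ classes with the following property. If $W$ and $W'$ lie in the same class, then for every $i$ and every $\|\delta\|\le\rho/100$ there is $v\in\mathbb R^k$ such that*

$$\Phi(v)=\Phi(W'x_i+\delta),\qquad \|v-Wx_i\|\le\rho .$$

The equality is exact. This is why no continuity of the upper layers is needed.

## 4 Sharpness of the regularization

In this section $\Lambda=\log(4k/\epsilon)$, $1\le r\le k$, $\epsilon\le c/\log^3(2k)$ and $d\ge Ck/\epsilon^2$. Each lower bound uses a single frame with binary labels, so $B=0$. Its map $G$ runs in polynomial time, and for $r=1$ it is a threshold. The proofs are in Appendix C.

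### 4.1 The smallest singular value determines the capacity of robust ReLU layers

**Theorem 4.1.** *For every $0<\alpha\le1/2$ there is a ReLU frame of shape $(k,r)$ such that $\{T_W:W\in\mathcal W(\alpha,\sqrt k)\}$ $\epsilon$-shatters at least*

$$\frac{c}{\Lambda^{C}}\cdot\frac{kr}{\epsilon^2}\,\min\Big\{\frac1{\alpha^2},\sqrt{\frac kr}\Big\}$$

*points.*

For $\alpha\ge(r/k)^{1/4}$ this matches (2). In that range, halving the smallest singular value costs as many samples as halving the robustness radius.

### 4.2 A flat spectrum further regularizes saturating layers

Let $\mathrm{clip}(u)=\min\{1,\max\{0,u\}\}$ be the clipped ReLU.

**Theorem 4.2.** *For every $\beta\ge2$ there is a clipped-ReLU frame of shape $(k,r)$ such that $\{T_W:W\in\mathcal W(1/2,\beta)\}$ $\epsilon$-shatters at least*

$$\frac{c}{\Lambda^{C}}\,\min\Big\{\frac{k^{3/2}r^{1/2}}{\epsilon^2},\ \frac{kr\beta^2}{\epsilon^4}\Big\}$$

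*points.*

Both branches of (1) are therefore attained. The capacity grows quadratically with the largest singular value until $\beta\approx\epsilon(k/r)^{1/4}$, and then stops growing. The theorem also shows that (2) fails without convexity.

**What is not determined.** We do not obtain the optimal dependence on $\alpha$ for ReLU below $(r/k)^{1/4}$, or for general activations as $\alpha\to0$. In particular, the upper bounds do not cover first layers that are wider than the input. The results concern worst-case sample complexity. They do not show that adversarial training produces a flat spectrum, and they do not explain its loss of accuracy on particular datasets.

## References

- Alon, Hanneke, Holzman and Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
- Ashtiani, Pathak and Urner. Adversarially robust learning with tolerance. ALT, 2023.
- Attias, Hanneke and Mansour. A characterization of semi-supervised adversarially robust PAC learnability. NeurIPS, 2022.
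- Aubin and Ekeland. Estimates of the duality gap in nonconvex optimization. Math. Oper. Res., 1976.
- Awasthi, Frank and Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. arXiv:2004.13617, 2020.
- Bartlett, Foster and Telgarsky. Spectrally-normalized margin bounds for neural networks. arXiv:1706.08498, 2017.
- Bubeck, Li and Nagaraj. A law of robustness for two-layers neural networks. COLT, 2021.
- Bubeck and Sellke. A universal law of robustness via isoperimetry. arXiv:2105.12806, 2021.
- Daniely and Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. ALT, 2024. arXiv:2211.09634.
- Ehrenfeucht, Haussler, Kearns and Valiant. A general lower bound on the number of examples needed for learning. Inform. Comput., 1989.
- Kim, Moon and Yun. The cost of robustness: tighter bounds on parameter complexity for robust memorization in ReLU nets. arXiv:2510.24643, 2025.
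- Lasry and Lions. A remark on regularization in Hilbert spaces. Israel J. Math., 1986.
- Madry, Makelov, Schmidt, Tsipras and Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
- Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
- Sinha, Namkoong and Duchi. Certifying some distributional robustness with principled adversarial training. ICLR, 2018.
- Sokolić, Giryes, Sapiro and Rodrigues. Robust large margin deep neural networks. IEEE Trans. Signal Process., 2017.
- Starr. Quasi-equilibria in markets with non-convex preferences. Econometrica, 1969.
- Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.
- Vardi, Shamir and Srebro. The sample complexity of one-hidden-layer neural networks. NeurIPS, 2022.
- von Berg, Fono, Datres, Maskey and Kutyniok. The price of robustness: stable classifiers need overparameterization. arXiv:2603.02806, 2026.
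- Wei and Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. ICLR, 2020. arXiv:1910.04284.
- Wen, Li and Jia. Towards understanding the regularization of adversarial robustness on neural networks. ICML, 2020. arXiv:2011.07478.
- Xu and Mannor. Robustness and generalization. Mach. Learn., 2012.
- Yin, Ramchandran and Bartlett. Rademacher complexity for adversarially robust generalization. ICML, 2019. arXiv:1810.11914.
- Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

# Appendices

## A Related works

**Input margins and generalization.** The bounds of Xu and Mannor (2012), Sokolić et al. (2017) and Wen et al. (2020) cover the instance space, and are exponential in its dimension. Theorem 3.1 keeps the product of singular value and radius that Wen et al. single out, but does not pass through an output margin. The closest formulation is the all-layer margin of Wei and Ma (2020), who also absorb changes of weights into perturbations. They cover each layer as a vector-valued map. In our setting that route costs $k^2/\rho^2$, which Lemma 3.1 improves whenever $r\ll k$. Definition 3 is shattering for a partial concept class (Alon et al., 2021), as used for robust learning by Attias et al. (2022).

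**Norm-based bounds.** Bartlett et al. (2017) need an output margin normalized by a product of spectral norms. For one hidden layer with unit output weight vector and margin $\gamma$, Vardi et al. (2022) obtain $\tilde O(\|W\|_F^2/\gamma^2)$. Daniely and Granot (2024) extend this by describing each neuron at a randomly chosen precision. Step 2 of our proof adapts their idea, applying it to envelopes of the neurons. The adversarial Rademacher bounds of Yin et al. (2019) and Awasthi et al. (2020) also need norm constraints and output margins. Comparing risks at two radii, as we do, is known as tolerance (Ashtiani et al., 2023).

**Laws of robustness and memorization.** Bubeck et al. (2021), Bubeck and Sellke (2021) and Shmalo (2026) relate network size to Lipschitz constants on isoperimetric data. Von Berg et al. (2026) treat stable classifiers. Our distributions are arbitrary and only the predicted label is constrained. Kim et al. (2025) ask how many parameters suffice to memorize *every* separated dataset robustly. Sample complexity depends instead on the dataset that is easiest to memorize.

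**Tools.** Quadratic envelopes of adversarial losses appear in Sinha et al. (2018). The double envelope is due to Lasry and Lions (1986). Aubin and Ekeland (1976) used the Shapley–Folkman lemma to bound duality gaps. Lemma B.1 is a one-sided form of the linear covering bound of Zhang (2002).

## B Proof of Theorem 3.1

### B.1 Covers and envelopes

We use the Shapley–Folkman lemma in the following form (Starr, 1969). If $S_1,\dots,S_k\subset\mathbb R^h$, every point of $\mathrm{conv}(\sum_lS_l)$ is a sum of points $a_l\in\mathrm{conv}(S_l)$, with $a_l\in S_l$ for all but at most $h$ indices.

**Lemma B.1.** *Let $x_1,\dots,x_n$ lie in the unit ball and let $0<t\le1$. There is a list of at most $(2n+1)^{4/t^2}$ vectors in $\mathbb R^n$ such that each $\|w\|\le1$ has a listed $\hat z$ with $|\hat z_i-\langle w,x_i\rangle|\le t$ for all $i$. The list can be chosen to satisfy either one of the following:*

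*(a) $\hat z_i$ always lies between $0$ and $\langle w,x_i\rangle$;*

*(b) $\hat z_i\le\langle w,x_i\rangle$ always.*

*Proof.* Start from $u=0$. While some $i$ has $|\langle w-u,x_i\rangle|>t/2$, add $\pm(t/2)x_i$ to $u$, with the sign of this inner product. Each step reduces $\|w-u\|^2$ by at least $t^2/4$. So there are at most $4/t^2$ steps and at most $(2n+1)^{4/t^2}$ outcomes. For (a), move each $\langle u,x_i\rangle$ toward zero by $t/2$, stopping at zero. For (b), subtract $t/2$. ∎

The next lemma places a smooth function between a neuron and its envelope. Both gaps dominate the squared slope, and they will pay for the variance of our estimates.

**Lemma B.2.** *Let $U\subset I$ be concentric closed intervals of radii $2t$ and $15t$. Let $\phi:\mathbb R\to\mathbb R$ be continuous, and put $\psi(u)=\min_{v\in I}[\phi(v)+(v-u)^2]$. There are functions $q,e:\mathbb R\to\mathbb R$ such that $q'=4e$, the function $e$ is $1$-Lipschitz, and*

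$$\psi+e^2\le q\le\phi-e^2,\qquad |e|\le17t\qquad\text{on }U.\tag{3}$$

*If $\phi$ is convex and nondecreasing, or concave and nonincreasing, then $|e|$ can also be taken nondecreasing.*

*Proof.* Define

$$q(u)=\max_{w\in\mathbb R}\,[\psi(w)-2(w-u)^2].\tag{4}$$

The function $h(w)=\psi(w)-w^2$ is a minimum of affine functions, so it is concave. The maximand in (4) is thus $-w^2$ plus a concave function, and has a unique maximizer $w(u)$. The optimality condition is $4u\in2w-\partial h(w)$. It shows that $w(u)$ is nondecreasing and $2$-Lipschitz. Hence $e(u)=w(u)-u$ is $1$-Lipschitz, and the envelope theorem gives $q'=4e$.

Strong concavity of the maximand, evaluated at $w=u$, gives $\psi(u)\le q(u)-e(u)^2$. For $u\in U$, the choice $v=u$ in $\psi(u+e)$ gives $q(u)\le\phi(u)-e(u)^2$. Finally, let $v$ attain $\psi(u)$. Then

$$\psi(u)+e^2\le q(u)=\psi(u+e)-2e^2\le\psi(u)+2|v-u||e|-e^2,$$

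so $|e|\le|v-u|\le17t$. This proves (3).

For the last assertion write $U=[u_-,u_+]$, and let $\phi'$ denote the right derivative.

*Convex and nondecreasing.* Suppose $\phi'(u_--t)\ge25t$. For $u\in U$ we have

$$\psi(u)\le\phi(u_--t)+25t^2\le\phi(u_-)\le\phi(u),$$

so $q\equiv\phi(u_-)$ and $e\equiv0$ suffice. Otherwise put $\hat\phi=\phi$. For $u\in U$, the minimizer $v\le u$ of $\hat\phi(v)+(v-u)^2$ over $\mathbb R$ satisfies $2(u-v)\in\partial\phi(v)$. So either $v\ge u_--t$ or $u-v\le12.5t$, and in both cases $v\in I$.

*Concave and nonincreasing.* Suppose $|\phi'(u_+)|\ge25t$. The same comparison, using $v=u_++t$, allows $q\equiv\phi(u_+)$ and $e\equiv0$. Otherwise let $\hat\phi$ equal $\phi$ up to $u_+$, and continue it linearly with slope $\phi'(u_+)$. Then $\hat\phi\ge\phi$, and $\hat\phi$ is $25t$-Lipschitz. For $u\in U$, the minimizers of $\hat\phi(v)+(v-u)^2$ over $\mathbb R$ are within $12.5t$ of $u$, so they lie in $I$.

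In the two remaining cases, apply (4) to $\hat\psi(u)=\min_{v\in\mathbb R}[\hat\phi(v)+(v-u)^2]$. On $U$ we have $\hat\psi\ge\psi$ and $\hat\phi=\phi$, so the argument above again gives (3). Each of the two envelope operations preserves monotonicity, convexity and concavity. Indeed, each is both a pointwise extremum of translates and an inf- or sup-convolution with a quadratic. So $q$ is convex and nondecreasing, or concave and nonincreasing. In either case $|q'|$ is nondecreasing. ∎

### B.2 Proof

**Proof of Lemma 3.1.** Put

$$\Lambda=\log(4nk/\rho),\qquad t=\frac{c}{\Lambda}\sqrt{\frac kD},\qquad J=\lceil\log_2(2k)\rceil,\qquad t_j=2^{-j}t,$$

with $c$ small. Every value of $D$ in (1) and (2) is at least $kr/\rho^2$, so $t\le c\rho/(\Lambda\sqrt r)$.

For $0\le j\le J$, approximate every row of $W$ at precision $t_j$ by Lemma B.1. Use version (a) for (1) and version (b) for (2). When the point $x_i$ is understood, write $z=Wx_i$ and let $z^{(j)}\in\mathbb R^k$ be its approximations. The sketch of $W$ begins with the level-zero approximations of all rows. These determine, for each $i$ and $l$, intervals $U_l\subset I_l$ centered at $z_l^{(0)}$, of radii $2t$ and $15t$.

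*Step 1: a finite family of tests.* Fix $i$ and $l$. For $\lambda\in\mathbb R$ let

$$\phi_{l,\lambda}=\lambda g_l-\min_{I_l}(\lambda g_l),\qquad \psi_{l,\lambda}(u)=\min_{v\in I_l}[\phi_{l,\lambda}(v)+(v-u)^2].$$

On each of the half-lines $\lambda\ge0$ and $\lambda\le0$, the values of both functions on $U_l$ are continuous and nondecreasing in $|\lambda|$. On $U_l$, the function $\psi_{l,\lambda}$ is $1$-Lipschitz and takes values in $[0,1]$, because $t$ is small.

Put $\zeta=\rho^2/(8k)$ and take a $\zeta/4$-net of $U_l$. Move outward from $\lambda=0$, starting a new interval whenever $\psi_{l,\lambda}$ has increased by $\zeta/2$ at some net point. This divides $\mathbb R$ into $O(\zeta^{-2})$ intervals. Let $\bar\lambda$ be the endpoint nearest zero of the interval containing $\lambda$. Then

$$\psi_{l,\lambda}\le\psi_{l,\bar\lambda}+\zeta,\qquad \phi_{l,\bar\lambda}\le\phi_{l,\lambda}\qquad\text{on }U_l.\tag{5}$$

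For $\theta\in\mathbb R^r$ put $\lambda_l=\langle\theta,A_l\rangle$. The vector $(\bar\lambda_l)_l$ is determined by the position of $\theta$ relative to $O(k\zeta^{-2})$ hyperplanes. It therefore takes at most $(Ck\zeta^{-2})^r$ values.

A *test* is an index $i$ together with one such vector. For each test, Lemma B.2 applied to $\phi_{l,\bar\lambda_l}$ gives functions $q_l,e_l$. For (2), we take $|e_l|$ nondecreasing. Write

$$Q(z)=\sum_lq_l(z_l),\qquad e(z)=(e_l(z_l))_l.$$

There are $\exp(O(r\Lambda))$ tests, and they depend on $W$ only through level zero.

*Step 2: a sketch that estimates every test.* Let $L=\lceil8\log(4\cdot\#\text{tests})\rceil=O(r\Lambda)$. Perform $L$ independent rounds. In each round, keep each pair $(l,j)$ with $1\le j\le J$ independently with probability $p_j=4^{-j}/L$. For a kept pair, record its indices and the approximations of row $l$ at levels $j-1$ and $j$. One round gives the estimate

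$$\hat Q=Q(z^{(0)})+\sum_{(l,j)\text{ kept}}\frac{q_l(z_l^{(j)})-q_l(z_l^{(j-1)})}{p_j},$$

whose mean is $Q(z^{(J)})$.

Let $\bar e_l$ be the maximum of $|e_l|$ on the smallest interval containing $z_l$ and all $z_l^{(j)}$. Under version (a), this interval has length at most $\min\{t,|z_l|\}$. Under version (b), its right endpoint is $z_l$ and $|e_l|$ is nondecreasing. Since $\|z\|\le\beta$, it follows that

$$\|\bar e\|\le\|e(z)\|+s,\qquad s=\begin{cases}\min\{t\sqrt k,\beta\}&\text{for (1)},\\0&\text{for (2)}.\end{cases}$$

All approximations lie on the same side of $z_l$, so $|z_l^{(j)}-z_l^{(j-1)}|\le2t_j$. Hence

$$\operatorname{Var}\hat Q\le\sum_{j,l}\frac{(8t_j\bar e_l)^2}{p_j}=64LJt^2\|\bar e\|^2,\qquad |Q(z^{(J)})-Q(z)|\le4t_J\sqrt k\,\|\bar e\|\le4t\|\bar e\|.$$

Put $\kappa=20t\sqrt{LJ}$. By Chebyshev's inequality, a given round satisfies

$$|\hat Q-Q(z)|\le\kappa(\|e(z)\|+s)\tag{6}$$

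with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ every test satisfies (6) in more than half of the rounds.

The expected number of recorded bits, including level zero, is at most

$$C\Lambda\Big(\frac k{t^2}+\sum_{j=1}^J\frac{Lkp_j}{t_j^2}\Big)=O(D\Lambda^4).$$

By Markov's inequality, some outcome has the majority property and uses at most twice this many bits. Fix such an outcome for each $W$, and call its record the sketch of $W$. Partition the matrices by their sketches. The number of classes is as claimed.

Let $W,W'$ have the same sketch, and put $z'=W'x_i$. They have the same tests and the same estimates. For each test, some round satisfies (6) for both matrices. Therefore

$$Q(z)-Q(z')\le\kappa(\|e(z)\|+\|e(z')\|+2s).\tag{7}$$

We also have $\kappa\le Ct\sqrt r\,\Lambda$. Use $s\le t\sqrt k$ in the first branch of (1), $s\le\beta$ in the second, and $s=0$ for (2). For small $c$, the choice of $t$ then gives

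$$\kappa^2+2\kappa s\le\rho^2/4,\qquad 256(r+1)t^2\le\rho^2/2.\tag{8}$$

*Step 3: the dual inequality.* Let $\|\delta\|\le\rho/100$ and $v'=z'+\delta$. Put $K_l=I_l$ if $|\delta_l|\le t$, and $K_l=\{v'_l\}$ otherwise. Fix $\theta$ and its test, and define

$$H_l(\theta)=\min_{v\in K_l}\big[\lambda_l(g_l(v)-g_l(v'_l))+(v-z_l)^2\big].$$

We claim that

$$H_l(\theta)\le q_l(z_l)-q_l(z'_l)-e_l(z_l)^2-\tfrac12e_l(z'_l)^2+600\delta_l^2+\zeta.\tag{9}$$

Suppose $|\delta_l|\le t$. Then $z_l,v'_l\in U_l$, and (5) and (3) give

$$H_l=\psi_{l,\lambda_l}(z_l)-\phi_{l,\lambda_l}(v'_l)\le q_l(z_l)-e_l(z_l)^2-q_l(v'_l)-e_l(v'_l)^2+\zeta.$$

Put $a=|e_l(z'_l)|$. Since $q_l'=4e_l$ and $e_l$ is $1$-Lipschitz,

$$-q_l(v'_l)-e_l(v'_l)^2\le-q_l(z'_l)-a^2+6a|\delta_l|+2\delta_l^2\le-q_l(z'_l)-\tfrac12a^2+20\delta_l^2.$$

This proves (9) in this case.

Suppose $|\delta_l|>t$. Since $|z_l-z'_l|\le2t$, we have $H_l=(v'_l-z_l)^2\le9\delta_l^2$. The bound $|e_l|\le17t$ on $U_l$ shows that the first four terms on the right of (9) sum to at least $-570t^2$. So (9) holds again.

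Now sum (9) and apply (7). Use $\kappa a-a^2\le\kappa^2/4$ and $\kappa a-a^2/2\le\kappa^2/2$, followed by (8). For every $\theta$,

$$\sum_lH_l(\theta)\le\kappa^2+2\kappa s+600\|\delta\|^2+k\zeta\le\rho^2/2.\tag{10}$$

*Step 4: an exact attack.* Define the compact sets

$$S_l=\big\{\big((g_l(v)-g_l(v'_l))A_l,\ (v-z_l)^2\big):v\in K_l\big\}\subset\mathbb R^{r+1},$$

and let $S=\mathrm{conv}(\sum_lS_l)$. Inequality (10) says that

$$\sup_\theta\ \min_{(a,b)\in S}\ [\langle\theta,a\rangle+b]\le\rho^2/2.$$

Since $S$ is compact and convex, the minimax theorem gives a point $(0,b)\in S$ with $b\le\rho^2/2$.

Decompose this point by the Shapley–Folkman lemma. All but at most $r+1$ summands come from actual points $v_l\in K_l$. For an exceptional index we have $K_l=I_l$, and $g_l(I_l)$ is an interval by continuity. So some $v_l\in I_l$ realizes the first $r$ coordinates of that summand exactly, and $|v_l-z_l|\le16t$. The resulting vector satisfies $\Phi(v)=\Phi(v')$. By (8),

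$$\|v-z\|^2\le\rho^2/2+256(r+1)t^2\le\rho^2.\qquad∎$$

**Proof of Theorem 3.1.** Draw a second sample of size $m$. For each frame, apply Lemma 3.1 to the unordered collection of $2m$ inputs.

An input perturbation of size $\epsilon'$ moves $W'x_i$ by at most $\rho/100$. Every displacement of $Wx_i$ of size at most $\rho$ is produced by an input perturbation of size at most $\epsilon$. So, within one class, every $\epsilon'$-adversarial error of one member is an $\epsilon$-adversarial error of every member.

For each class, let $E$ be the set of examples at which some member makes an $\epsilon'$-adversarial error. Let $a$ and $a'$ count its elements in the first and second sample, and put $u=m\Delta\ge1$.

Suppose the claimed bound fails for some network. A binomial variable is at least its mean minus one with probability at least $1/2$. Hence, with conditional probability at least $1/2$, the class of that network satisfies

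$$a'>a+2\sqrt{ua}+2u.$$

This implies $a'-a>\sqrt{2u|E|}$. Now swap the paired examples of the two samples independently at random. For each fixed $E$, Hoeffding's inequality bounds the probability of the last event by $e^{-u}$. A union bound over frames and classes shows that the failure probability is at most

$$2\cdot2^B\exp\big(CD\log^4(8mk/\rho)\big)\,e^{-u}\le\eta,$$

once the constant in $\Delta$ is large enough. ∎

## C Proofs of Theorems 4.1 and 4.2

### C.1 A robust memory

Here $\Lambda=\log(4k/\epsilon)$. Choosing the constant in the assumption on $\epsilon$ last makes $\epsilon\Lambda^3$ as small as needed. We use points of norm at most $2$ and perturbations of size $2\epsilon$. Halving the inputs and doubling the scales in the frame gives the stated normalization. Unused neurons read fresh coordinates and have $A_l=0$, so they contribute singular values equal to one.

If $k\le C\Lambda^3$, a single neuron proves both theorems. It shatters $n=\lfloor1/(16\epsilon^2)\rfloor$ basis vectors with weights $\pm1/\sqrt n$. Otherwise we may decrease $r$ by a factor $O(\Lambda^3)$ and assume $k/r\ge C\Lambda^3$.

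**The code.** For $r\ge3$, take the largest $\nu$ with $\frac32\nu2^\nu\le r$. Use the Reed–Solomon code of length $2^\nu$ and rate $1/2$ over $\mathbb F_{2^\nu}$, with each symbol written as $\nu$ signs. Its length is $\ell=\nu2^\nu\ge r/6$, and it encodes $h=\ell/2$ bits. For $r\le2$, use the trivial code with $\ell=h=1$. In both cases, up to $r/(50\Lambda)$ wrong signs can be corrected in polynomial time.

A uniform codeword $y$ is subgaussian with variance proxy $O(\Lambda)$. Indeed, any $2^{\nu-1}$ of its signs are independent and uniform. For a unit vector $v$, the moments of $\langle v,y\rangle$ up to that order are therefore those of a Rademacher sum. Higher moments are controlled by $|\langle v,y\rangle|\le\sqrt{\nu2^\nu}$.

**Lemma C.1.** *Let $K=2^p\ge C\Lambda^2$, $\ell K\le k$ and $1\le N\le k/\epsilon^2$. Fix $\mathcal J\subset\{0,1\}^p$ of size $M=\lfloor cK/\Lambda^2\rfloor\ge1$. For more than half of all arrays of codewords $(y^{ij})_{i\le N,\,j\in\mathcal J}$, there is a sign matrix $Z$ with rows indexed by $(b,\omega)\in[\ell]\times\{0,1\}^p$ and with $N$ columns, such that*

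$$y^{ij}_b\sum_\omega Z_{(b,\omega),i}\,(-1)^{\langle\omega,j\rangle}\ge\sqrt K\quad\text{for all }i,j,b,\tag{11}$$

$$\|Z_S\|^2\le C(\Lambda^2N+\Lambda^3|S|)\quad\text{for every set }S\text{ of rows}.\tag{12}$$

*Proof.* Draw the codewords independently and uniformly. With $\gamma=C_0\sqrt{K\Lambda}$, put

$$X_{(b,\omega),i}=\frac\gamma K\sum_{j\in\mathcal J}y^{ij}_b(-1)^{\langle\omega,j\rangle}.$$

By orthogonality of the characters, the left side of (11) equals $\gamma$ when $Z$ is replaced by $X$. Let $\bar X$ be $X$ truncated entrywise to $[-1,1]$. Given the codewords, draw independent signs $Z$ with mean $\bar X$, and put $E=Z-\bar X$. Each of the following three events has probability at least $0.9$.

First, $|\sum_\omega E_{(b,\omega),i}(-1)^{\langle\omega,j\rangle}|\le\gamma/2$ for all $i,j,b$. There are $e^{O(\Lambda)}$ such sums, so Hoeffding's inequality gives this for large $C_0$.

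Second, $X=\bar X$. Each entry of $X$ is a Rademacher sum of variance at most $cC_0^2/\Lambda$, so this holds for small $c$.

Third, $X+E$ satisfies (12). A column of $X$ is $\gamma/\sqrt K$ times an isometric image of independent codewords. Hence the columns of $X+E$ are independent, centered and subgaussian with proxy $O(\Lambda^2)$. The same proxy holds for $a^\top(X+E)v$ with fixed unit vectors $a,v$. Take $1/4$-nets in $\mathbb R^{S}$ and $\mathbb R^N$, which have at most $9^{|S|+N}$ pairs. A union bound over these pairs and over the at most $k^{|S|}$ sets of each size gives (12).

When all three events occur, $Z=X+E$ satisfies (11) and (12). This has probability at least $0.7$. ∎

**The network.** Let $K\le k/(C_1r\Lambda)$ with $C_1$ large. We use $P=\lfloor k/(C_1rK\Lambda)\rfloor$ *banks*. Each bank has its own matrix $Z$ and its own input coordinates $(x^{(1)},x^{(2)})\in\mathbb R^N\times\mathbb R^p$. The banks share selector coordinates $x^{(3)}\in\mathbb R^h$. The points of a bank are

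$$x_{ija}=(\mathbf e_i,\ j/\sqrt p,\ \mathbf e_a),\qquad i\le N,\ j\in\mathcal J,\ a\le h,$$

with zeros in all other coordinates. The label of $x_{ija}$ is to be bit $a$ of the message encoded by $y^{ij}$.

Each bank has one *unit* for each pair $(b,\omega)$, with linear form

$$u_{b,\omega}(x)=\langle Z_{(b,\omega)},x^{(1)}\rangle+2\sqrt p\,\langle\omega,x^{(2)}\rangle.$$

The unit applies a staircase $\sigma$ that equals $\sin(\pi n/2)$ within $1/4$ of each integer $n\in[-1,2p+1]$. Up to an additive constant, which $G$ absorbs, $\sigma$ is a signed sum of the $2p+2$ *ramps*

$$\mathrm{clip}(2(u-n-1/4)),\qquad -1\le n\le2p.$$

At $x_{ija}$, the unit outputs

$$\sigma\big(Z_{(b,\omega),i}+2\langle\omega,j\rangle\big)=Z_{(b,\omega),i}(-1)^{\langle\omega,j\rangle}.$$

At the points of other banks it outputs $\sigma(0)=0$.

Coordinate $b\le\ell$ of $\Phi$ sums the units with first index $b$ over all banks. When $r\ge3$, another $h$ neurons pass $x^{(3)}$ through the activation to $h$ further coordinates. The largest of these identifies $a$ under every allowed perturbation. The map $G$ takes the signs of the first $\ell$ coordinates, decodes them, and returns message bit $a$. By (11), it is correct whenever those coordinates change in $\ell_1$-norm by at most

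$$\Gamma=\frac{r\sqrt K}{50\Lambda}.$$

**The effect of an attack.** Let $F$ be the matrix of the linear forms of one bank. Its rows have squared norm at most $N+4p^2$. Since $p=O(\Lambda)$, it satisfies (12) with a larger constant.

Let $\xi$ be the part of an attack in this bank, and let $S$ be the set of units whose form moves by more than $1/8$. Then

$$|S|/64\le\|F_S\xi\|^2\le C(\Lambda^2N+\Lambda^3|S|)\|\xi\|^2.$$

As $\|\xi\|\le2\epsilon$, the last term can be absorbed on the left. This gives $|S|\le C\Lambda^2N\|\xi\|^2$. Summing over the banks, these units contain at most $C\Lambda^3N\epsilon^2$ ramps. Each ramp changes by at most one. Their total change is therefore at most $\Gamma/2$, provided that

$$N\le N_0:=\frac{c\,\Gamma}{\Lambda^3\epsilon^2}.\tag{13}$$

Our assumptions give $1\le N_0\le k/\epsilon^2$.

**The shattered set.** By Lemma C.1, more than half of the labelings of the $NMh$ points of a bank admit a matrix $Z$. By the Sauer–Shelah lemma, these labelings shatter at least half of the points. The banks can be labeled independently, so the total number of shattered points is at least

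$$PNMh/2\ \ge\ ckN/\Lambda^3.\tag{14}$$

It remains to control the singular values. Give every neuron in the banks its own fresh input coordinate, which enters its form with weight $\tau$. The data vanish on these *private* coordinates. Divide the rows by

$$s_0=(N+4p^2+\tau^2)^{1/2},$$

and put the factor $s_0$ into the frame. The rows now have norm at most one, and all singular values are at least $\tau/s_0$. The frame does not depend on the labels, and the dimension used is $O(k/\epsilon^2)$. Below we choose $\tau$ so that attacks on the private coordinates contribute at most $\Gamma/2$.

### C.2 Proofs

**Proof of Theorem 4.1.** Let $K$ be the largest power of two with $K\le k/(C_1r\Lambda)$. Write each ramp as a difference of two ReLUs, each with its own private coordinate. Put

$$\tau=\frac{\Gamma}{8\sqrt k\,\epsilon},\qquad N=\Big\lfloor\min\Big\{N_0,\frac{\tau^2}{2\alpha^2}\Big\}\Big\rfloor.$$

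Each ReLU is $2$-Lipschitz in its form. An attack on the private coordinates therefore changes $\Phi$ in $\ell_1$-norm by at most $2\tau\sqrt k\cdot2\epsilon=\Gamma/2$. Together with (13), this shows that the network is robust.

We have $\tau^2\ge cr/(\Lambda^3\epsilon^2)\ge4p^2$. Hence $N\ge1$, and

$$s_0^2\le\frac{\tau^2}{2\alpha^2}+2\tau^2\le\frac{\tau^2}{\alpha^2}.$$

So $W\in\mathcal W(\alpha,\sqrt k)$. Finally,

$$N\ge \frac{c\,r}{\Lambda^{5}\epsilon^{2}}\min\Big\{\frac1{\alpha^2},\sqrt{\frac kr}\Big\},$$

and (14) gives the theorem. ∎

**Proof of Theorem 4.2.** Let $K$ be the largest power of two with

$$K\le\frac{k}{C_1r\Lambda}\qquad\text{and}\qquad\sqrt K\le\frac{c\beta^2}{\Lambda^5\epsilon^2}.$$

The assumptions on $k/r$ and $\epsilon$ ensure that $K\ge C\Lambda^2$. Each ramp is now one neuron. Put

$$\tau^2=\frac{\Gamma}{512\,\epsilon^2},\qquad N=\lfloor N_0\rfloor.$$

At most $64\tau^2(2\epsilon)^2=\Gamma/2$ ramps have their form moved by more than $1/8$ through their private coordinate. If a ramp is not among these, and its unit's form moves by at most $1/8$, then its output does not change. With (13), the total change is at most $\Gamma$, so the network is robust.

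Since $N\le\tau^2$ and $4p^2\le\tau^2$, we have $s_0\le2\tau$. All singular values are therefore at least $1/2$.

The banks use disjoint coordinates, so the largest singular value can be bounded one bank at a time. In a bank, each row of $F$ is repeated $2p+2$ times. By (12), the squared spectral norm of its block is at most

$$1+\frac{C\Lambda(\Lambda^2N+\Lambda^3rK)}{\tau^2}\ \le\ 2+C\Lambda^5\epsilon^2\sqrt K\ \le\ \beta^2,$$

when the constants in (13) and in the choice of $K$ are small. The selector and unused neurons contribute singular values equal to one. Hence $W\in\mathcal W(1/2,\beta)$. Finally,

$$N\ge\frac{c\,r\sqrt K}{\Lambda^4\epsilon^2}\ge\frac{c\,r}{\Lambda^9\epsilon^2}\min\Big\{\sqrt{\frac kr},\frac{\beta^2}{\epsilon^2}\Big\},$$

and (14) gives the theorem. ∎
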